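# The Sample Complexity of Selecting Causal Effect Formulas under a Graphical Variance Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Malek and Chiappa choose among $K$ identification formulas by treating them as unrelated bandit arms, each with loss equal to its sampling cost times its asymptotic variance. The causal graph, however, partially orders the variances of adjustment formulas before any data are seen. We determine how many samples this order saves, in the worst case over the graphs that induce it. We assume that only the listed formulas can be sampled, that costs and variances are bounded, and that each variance can be estimated at the parametric rate.

For every finite partial order, finding an $\epsilon$-best formula with confidence $1-\delta$ takes $\Theta(d\,\epsilon^{-2}\log(1/\delta))$ samples for the worst costs, where $d$ is the size of the largest union of $\lceil1/\epsilon\rceil$ antichains. For given costs in $[1/2,1]$, a fractional covering number replaces $d$, up to a constant factor in $\epsilon$. Finding the $m$ best formulas takes $\Theta(\epsilon^{-2}(L+d\log(d/\delta)))$ samples for the worst costs and $m$, where $L$ is an entropy of the order.

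## 1 Introduction

An investigator who knows the causal graph can often identify an effect through many adjustment sets, which differ in precision and in price. Two tools help with the choice. Graphical criteria [12, 21] show that certain sets always have smaller asymptotic variance than others, but cannot say whether the gain is worth its cost. The bandit algorithms of Malek and Chiappa [18] settle that question with data, but do not use the graphical comparisons. Their sample complexity bound has one term per formula. At the parametric rate it is of order $K\epsilon^{-2}$, up to logarithms, when the formulas are nearly tied.

We ask how far this bound can be lowered by using both tools together. Our contributions are as follows.

1. We show that, in the worst case, the graph provides nothing beyond the order. For each finite partial order we build a graph and a list of minimal adjustment sets that realize every variance vector in $(0,1]^K$ consistent with the order. The data from each set depend only on that set's own variance (Section 3).
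2. We characterize the cost of finding the best formula by a linear program. Its largest value over costs is, up to constants, a Greene–Kleitman number of the order (Section 4).
3. We characterize the worst-case cost of finding the $m$ best formulas, the task of [18, Appendix B.1]. The upper bound rests on a noisy search procedure for arbitrary partial orders (Section 5).

The upper bounds hold on every graph, given bounded costs and variances and a variance estimator for each formula. The lower bounds hold on the constructed graph, and match the upper bounds when variances are estimated at the parametric rate.

For a total order, the constructed graph is a single backdoor path with $K$ binary covariates. If $K\ge1/\epsilon$, the worst-case sample complexity there is $\Theta(\epsilon^{-3}\log(1/\delta))$. The dependence on $K$ can thus be removed entirely, but a third factor of $1/\epsilon$ remains although all the variances are ranked in advance.

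**Related work.** The graphical literature studies when one adjustment set is optimal under all distributions [12, 21, 22, 24], including among the sets of minimum cost [23]. We treat the case where costs make the answer depend on the distribution. For an order with no comparisons, our rates are the classical ones for best-arm and top-$m$ identification [6, 13, 19].

For a total order, the loss is a known sequence times an unknown monotone one. The same structure gives the exponent 3 in posted pricing [16, 20], which is the closest earlier result that we know of. Fractional covers appear in other structured bandit problems [2, 11]. Linial and Saks [17] found the query complexity of locating an ideal of a partial order without noise, and noisy search in a chain is well understood [1, 7, 10, 14]. Lemma 3 handles noise in a general order.

## 2 Problem Setting

**Formulas.** Let $\mathcal G$ be a causal DAG with binary treatment $X$ and outcome $Y$, and let $Z_1,\dots,Z_K$ be adjustment sets. Write $\pi_k=P(X=1\mid Z_k)$ and $\mu_{k,x}=\mathbb E[Y\mid X=x,Z_k]$. The augmented inverse probability weighted estimator of the average treatment effect based on $Z_k$ has asymptotic variance

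$$\sigma_k^2=\mathbb E\left[\frac{\operatorname{var}(Y\mid X=1,Z_k)}{\pi_k}+\frac{\operatorname{var}(Y\mid X=0,Z_k)}{1-\pi_k}\right]+\operatorname{var}(\mu_{k,1}-\mu_{k,0}).\tag{1}$$

Formula $k$, also called arm $k$, has a known cost $c_k$ and loss $\ell_k=c_k\sigma_k^2$. We assume known upper bounds on costs and variances, and rescale so that $c_k\in(0,1]$ and $\sigma_k^2\in[0,1]$.

**Protocol.** As in [18], in each round the investigator picks an arm $k$, observes an independent draw of $(X,Z_k,Y)$, and decides whether to stop. A best-arm algorithm is $(\epsilon,\delta)$-PAC if, with probability at least $1-\delta$, it returns an arm with loss at most $\min_k\ell_k+\epsilon$. A top-$m$ algorithm must instead return $m$ arms, each with loss at most the $m$-th smallest loss plus $\epsilon$. Throughout,

$$K\ge2,\qquad 0<\epsilon\le1/50,\qquad 0<\delta\le1/16,\qquad r=\lceil1/\epsilon\rceil .$$

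**Graphical order.** By [12, 21], restated as Theorem 4 in [18],

$$X\perp_{\mathcal G}Z_j\setminus Z_k\mid Z_k\quad\text{and}\quad Y\perp_{\mathcal G}Z_k\setminus Z_j\mid Z_j,X\qquad\Longrightarrow\qquad\sigma_j^2\le\sigma_k^2 .\tag{2}$$

We write $j\preceq k$ if a sequence of such comparisons leads from $j$ to $k$. Arms that are comparable in both directions have equal variances. We order them arbitrarily, so that $\preceq$ is a partial order. A vector $v$ is *monotone* if $j\preceq k$ implies $v_j\le v_k$.

**Variance estimation.** Our algorithms use the data only through the following primitive.

**Assumption 1.** *For each arm $k$ and accuracy $\xi\in(0,1]$, a* call *uses at most $n(\xi)$ fresh samples and returns an estimate within $\xi$ of $\sigma_k^2$ with probability at least $0.95$. The function $n$ is nonincreasing, and $2n(\xi)\le n(\xi/2)\le\Gamma n(\xi)$ for a constant $\Gamma$.*

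Valid confidence sequences with a known polynomial bound on their widths provide such calls. The *parametric rate* is $n(\xi)=O(\xi^{-2})$. Constants in our upper bounds depend only on $\Gamma$, and those in our lower bounds are absolute. The upper bounds apply to any estimators whose variances are monotone in a known order.

**Two measures of the order.** For a set $Q$ of arms, let $w(Q)$ be the size of its largest *antichain*, a set of pairwise incomparable arms. Let $i(Q)$ be the number of its *ideals*, the downward-closed subsets of $Q$. Define

$$d_q=\max_h\sum_{a=1}^q w\big(h^{-1}(a)\big),\qquad L_q=\max_h\sum_{a=1}^q\log_2 i\big(h^{-1}(a)\big),$$

where $h$ ranges over monotone maps from $[K]$ to $\{1,\dots,q\}$. We call the sets $h^{-1}(a)$ *layers*.

**Lemma 1.** *The number $d_q$ is the size of the largest union of $q$ antichains. Both $d_q$ and $L_q$ are nondecreasing in $q$. For positive integers $t$, $d_{tq}\le td_q$ and $L_{tq}\le tL_q$. Moreover, $d_q\le L_q\le d_q\log_2(K+1)$.*

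Thus $d_q$ is the quantity studied by Greene and Kleitman [9].

## 3 Realizing an Order in a Causal Graph

Bandit lower bounds change one arm and leave the others fixed. Here all arms are margins of one distribution and identify the same effect, so it is not clear that such changes exist. We construct a graph in which monotonicity is the only restriction.

Following Dushnik and Miller [4], we represent a given order by its *linear extensions*. These are the listings $e=(e_1,\dots,e_K)$ of the arms in which $j$ comes before $k$ whenever $j\prec k$. The graph $\mathcal G_\preceq$ has the link $X\to Y$ and, for each linear extension $e$, a separate backdoor path

$$X\leftarrow V^e_{e_K}\to V^e_{e_{K-1}}\to\dots\to V^e_{e_1}\to Y .$$

Let $Z_k=\{V_k^e\}_e$. This set has one node on each backdoor path, so it is a minimal adjustment set. The sets are disjoint, so any costs can be obtained by pricing individual covariates.

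**Theorem 1.** *For every partial order $\preceq$ on $[K]$, the graphical order of $Z_1,\dots,Z_K$ in $\mathcal G_\preceq$ is $\preceq$. For every monotone $v\in(0,1]^K$ there is a distribution $P_v$ compatible with $\mathcal G_\preceq$ with the following properties.*

1. *The covariates are binary, $|Y|\le3/2$, and $\pi_k\in[1/4,3/4]$ for all $k$.*
2. *$\sigma_k^2=v_k$ for all $k$.*
3. *The law of $(X,Z_k,Y)$ depends only on $v_k$. Denoting it by $R_{v_k}$, we have $\mathrm{KL}(R_u\,\|\,R_{u'})\le3(u-u')^2/u'$.*

*Assumption 1 holds on the family $\mathcal P_\preceq=\{P_v\}$ with $n(\xi)=321\,\xi^{-2}$.*

In the construction, the treatment and the outcome depend on parities across the paths. An arm sees how much noise separates it from $Y$, but cannot see which path carries that noise.

The lower bounds below apply to algorithms that know the graph and the family $\mathcal P_\preceq$, and that use the raw samples in any way.

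## 4 Finding the Best Formula

Say that arm $j$ *$\xi$-covers* arm $k$ if $j\preceq k$ and $c_j\le c_k+\xi$. In that case $\ell_j\le\ell_k+\xi$, whatever the distribution. The fractional covering number is

$$\lambda_c(\xi)=\min\Big\{\sum_jx_j:\ x\ge0,\ \sum_{j\ \xi\text{-covers}\ k}x_j\ge1\ \text{ for all }k\Big\}.\tag{3}$$

A minimal arm is covered only by itself, and so has weight at least 1. If it covers every arm, then $\lambda_c(\xi)=1$ and a $\xi$-best arm is known without data. Otherwise $\lambda_c(\xi)\ge2$.

Algorithm 1 draws arms from the solution of (3). It first estimates an attainable loss and then looks for an arm that attains it, a two-phase design also used for infinite-armed bandits [8].

> **Algorithm 1** Cover-and-Select
>
> Set $\xi=\epsilon/10$ and $J=\lceil4\ln(3/\delta)\rceil$. Let $x$ attain $\lambda=\lambda_c(\epsilon/2)$.
>
> A *trial* draws $\lceil4\lambda\rceil$ arms independently from $x/\lambda$. It reduces them to one *candidate* by Median Elimination with tolerance $\xi$ (Appendix A).
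>
> 1. Run $O(\log(1/\delta))$ trials. Estimate each candidate's loss with one call of accuracy $\xi$, and let $\hat z$ be the median of the estimates.
> 2. Run up to $J$ further trials. Estimate each candidate's loss to within $\xi$, with failure probability $\delta/(3J)$.
> 3. Return the first candidate in step 2 whose estimate is at most $\hat z+2\xi$, or any arm if there is none.

**Theorem 2.**

*(a) Under Assumption 1, for every graph and all costs, Algorithm 1 is $(\epsilon,\delta)$-PAC. Its expected number of samples is*
$$O\big(\lambda_c(\epsilon/2)\,n(\epsilon)\log(1/\delta)\big).$$

*(b) Fix any partial order and any $c\in[1/2,1]^K$ with $\lambda_c(6\epsilon)>1$. Every best-arm algorithm that is $(\epsilon,\delta)$-PAC on $\mathcal P_\preceq$ has, under some member of that family, an expected number of samples*
$$\Omega\big(\lambda_c(6\epsilon)\,\epsilon^{-2}\log(1/\delta)\big).$$

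The two bounds evaluate $\lambda_c$ at different multiples of $\epsilon$. This difference disappears when we maximize over costs.

**Corollary 1.** *For every partial order, $\lambda_c(\epsilon/2)\le2d_r$ for all costs, and $\lambda_c(6\epsilon)\ge\max\{2,d_r/28\}$ for some $c\in[1/2,1]^K$. At the parametric rate, the optimal expected sample complexity of best-arm identification, in the worst case over costs, distributions and graphs inducing the order, is therefore*
$$\Theta\big(d_r\,\epsilon^{-2}\log(1/\delta)\big).$$

## 5 Finding the $m$ Best Formulas

Covering no longer suffices when $m>1$, since a covered arm may belong to the answer. We instead estimate all $K$ variances, without necessarily sampling every arm. The basic step labels arms *low* or *high* relative to a threshold $\theta$.

For a chain $k_1\prec\dots\prec k_b$, the *cut* $j\in\{0,\dots,b\}$ labels the first $j$ arms low and the rest high. It is *$\xi$-good* if

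$$\sigma^2_{k_j}\le\theta+\xi\quad\text{and}\quad\sigma^2_{k_{j+1}}\ge\theta-\xi .$$

By convention, the variances of $k_0$ and $k_{b+1}$, and their estimates, are $-\infty$ and $+\infty$.

**Lemma 2.** *Under Assumption 1, for $\beta\le1/2$, a $3\xi$-good cut can be found with probability at least $1-\beta$ using $O(\log((b+1)/\beta))$ calls of accuracy $\xi$.*

Searching each chain of a decomposition separately would be wasteful, because a cut in one chain restricts the cuts in the others. Algorithm 2 therefore weights each cut by the number of ideals that agree with it.

> **Algorithm 2** Label$(Q,\theta,\xi,\beta)$
>
> Partition $Q$ into $w(Q)$ chains. For each chain in turn:
>
> 1. Let $Q'$ be the unlabelled arms of $Q$, and let $k_1\prec\dots\prec k_b$ be those in the chain. Let $p_j$ be the fraction of ideals of $Q'$ that meet the chain in $\{k_1,\dots,k_j\}$.
> 2. Set $(j_-,j_+)=(0,b)$ and $t=\lceil\log_2(2/\beta)\rceil$.
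> 3. While $j_-<j_+$:
>    - Form a subchain from the arms $k_j,k_{j+1}$ for all cuts with $p_j\ge2^{-t}$, keeping only indices in $\{j_-+1,\dots,j_+\}$.
>    - Cut the subchain by Lemma 2, with failure probability $2^{-t}$.
>    - Raise $j_-$ to the largest index labelled low, if there is one. Lower $j_+$ to one less than the smallest index labelled high, if there is one. Double $t$.
> 4. With $j=j_-$, label low every arm of $Q'$ that is $\preceq k_j$, and label high every arm of $Q'$ that is $\succeq k_{j+1}$. Skip the first rule if $j=0$ and the second if $j=b$.

**Lemma 3.** *Under Assumption 1, for $\beta\le1/2$, Algorithm 2 always makes $O(\log i(Q)+w(Q)\log(1/\beta))$ calls of accuracy $\xi$. With probability at least $1-w(Q)\beta$, every low arm has $\sigma_k^2\le\theta+3\xi$ and every high arm has $\sigma_k^2\ge\theta-3\xi$.*

Applying this procedure at successively finer accuracies gives the optimal rate.

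**Theorem 3.**

*(a) Under Assumption 1, for every graph, all $K$ variances can be estimated to within $\epsilon/2$ simultaneously, with probability at least $1-\delta$, using at most*
$$O\big(n(\epsilon)\,(L_r+d_r\log(d_r/\delta))\big)$$
*samples. The estimates give an $(\epsilon,\delta)$-PAC top-$m$ answer for every $m$ and all costs.*

*(b) For every partial order there are $m$ and $c\in[1/2,1]^K$ such that every top-$m$ algorithm that is $(\epsilon,\delta)$-PAC on $\mathcal P_\preceq$ has, under some member of that family, an expected number of samples*
$$\Omega\big(\epsilon^{-2}(L_r+d_r\log(d_r/\delta))\big).$$

## 6 Examples

The table evaluates the worst-case complexities of Corollary 1 and Theorem 3, omitting constants and the common factor $\epsilon^{-2}$. The third and fourth rows assume $K\ge rw$.

| Order | Best formula | Top $m$ |
|---|---|---|
| No comparisons | $K\log\frac1\delta$ | $K\log\frac K\delta$ |
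| Total order | $\min(K,r)\log\frac1\delta$ | $\min(K,r)\log\frac K\delta$ |
| $w$ unrelated chains of equal length | $rw\log\frac1\delta$ | $rw\log\frac K\delta$ |
| Antichains of size $w$, each entirely below the next | $rw\log\frac1\delta$ | $rw\log\frac{rw}\delta+r\log K$ |
| Subsets of $[M]$, with $d=2^M\min(1,r/\sqrt M)$ | $d\log\frac1\delta$ | $d\,(M+\log\frac1\delta)$ |

The third and fourth rows have the same $K$ and $d_r$, so the entropy $L_r$ is needed to tell them apart. The last row uses the theorem of Erdős [5] that $d_r$ is the sum of the $r$ largest binomial coefficients.

Theorem 3(a) can also help when the variances themselves are not ordered. Consider the frontdoor formulas for the single mediators in $X\to M_1\to\dots\to M_K\to Y$, with a hidden common cause of $X$ and $Y$ and with $p(M_k\mid X)>0$. Use the estimator of [18, Appendix A.3], and define

$$D_k=\frac{p(M_k\mid X=1)-p(M_k\mid X=0)}{p(M_k\mid X)},\qquad a_k=\mathbb E\big[D_k^2\operatorname{var}(Y\mid M_k,X)\big].$$

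**Corollary 2.** *The sequence $a_k$ is nonincreasing and $\sigma_k^2-a_k$ is nondecreasing. If $\sigma_k^2\le1$ and both parts can be estimated as in Assumption 1, then $O(\epsilon^{-1}n(\epsilon)\log(K/\delta))$ samples suffice for $(\epsilon,\delta)$-PAC selection among these formulas.*

## 7 Conclusions

At the parametric rate, the graphical order reduces the worst-case number of arms from $K$ to $d_{\lceil1/\epsilon\rceil}$. No further reduction is valid for all graphs with that order.

Two questions remain open. A particular graph may constrain the variances beyond their order, and may then admit faster algorithms. For variance estimators that are slower than parametric, we have proved only the upper bounds.

## A Background on Orders and Bandit Algorithms

**Orders.** A finite ordered set $Q$ can be partitioned into $w(Q)$ chains [3]. Sending an ideal to its maximal elements shows that $i(Q)$ also counts the antichains of $Q$. Hence $w$ and $i$ cannot decrease when $Q$ is enlarged.

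Let $F$ be a union of $q$ antichains, and let $h_F(k)$ be the size of the longest chain in $\{j\in F:j\preceq k\}$. Then $h_F:[K]\to\{0,\dots,q\}$ is monotone, and

$$j\prec k,\ k\in F\quad\Longrightarrow\quad h_F(j)<h_F(k).\tag{4}$$

**Amplification.** The median of $O(\log(1/\beta))$ calls of accuracy $\xi$ is within $\xi$ of the variance with probability at least $1-\beta$. Since $c_k\le1$, multiplying it by $c_k$ estimates the loss at least as accurately.

**Median Elimination [6].** Given $D$ arms, $O(Dn(\xi))$ samples suffice to return an arm within $\xi$ of the best of them with probability $0.97$. We recall the argument in order to check it under Assumption 1.

In round $a$, estimate each surviving loss to within $\xi/(4a^2)$ with failure probability $2^{-a}/100$. Keep the better half, rounded up. By Markov's inequality, except with probability $3\cdot2^{-a}/100$, the best survivor's estimate is accurate and fewer than half of the estimates are inaccurate. Some kept arm then has an accurate estimate, so the best surviving loss rises by at most $\xi/(2a^2)$. These increments sum to less than $\xi$. Round $a$ uses $O(D2^{-a}a^{O(1)}n(\xi))$ samples, which sums to $O(Dn(\xi))$.

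**Change of measure [15].** Let $N_k$ be the number of samples from arm $k$, and let $N=\sum_kN_k$ have finite expectation under $P_v$. The KL divergence between the laws of an algorithm's transcript under $P_v$ and $P_{v'}$ is

$$\sum_k\mathbb E_v[N_k]\,\mathrm{KL}(R_{v_k}\|R_{v'_k}).\tag{5}$$

If an event has probabilities $p$ and $p'$ under these two laws, then (5) is at least $\mathrm{kl}(p,p')\ge(1-p)\ln\frac1{1-p'}-\ln2$.

## B Delayed Proofs

*Proof of Lemma 1.* Taking a largest antichain from each layer gives a union of $q$ antichains of size $d_q$. Conversely, for any such union $F$, (4) shows that $F$ meets each layer of $\max(h_F,1)$ in an antichain. So $|F|\le d_q$.

Monotonicity in $q$ holds because layers may be empty. Given $tq$ layers, split them into $t$ blocks of $q$ consecutive layers, and choose the block with the largest sum. Merge all earlier layers into its first layer and all later layers into its last. This gives $q$ layers with at least a fraction $1/t$ of the original sum, for either $w$ or $\log_2i$.

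Finally, $2^{w(Q)}\le i(Q)\le(K+1)^{w(Q)}$. The first inequality counts the subsets of a largest antichain. The second holds because an ideal is determined by its cuts in $w(Q)$ chains. $\square$

### B.1 Proofs from Section 3

*Proof of Theorem 1.* For $\rho\in[1/2,1]$, put

$$\alpha=\frac1{4\rho}\in\Big[\frac14,\frac12\Big],\qquad\phi(\rho)=\frac{1-\rho^2}{1-\alpha^2}.$$

Then $\phi(1/2)=1$, $\phi(1)=0$, and

$$-\phi'(\rho)=\frac{2\rho}{1-\alpha^2}+\frac{2\alpha^2(1-\rho^2)}{\rho(1-\alpha^2)^2}\in[1,4].$$

**The distribution.** Given a monotone $v$, let $\rho_k=\phi^{-1}(v_k)$ and $\alpha_k=1/(4\rho_k)$. Sort the arms by $v_k$, breaking ties according to any linear extension. The result is a linear extension $e$ with $\rho_{e_1}\ge\dots\ge\rho_{e_K}$.

All covariates take values in $\{-1,1\}$. Below, a *sign* is a fresh independent $\{-1,1\}$-valued variable.

- The parents of $X$ are independent uniform signs.
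- On every path other than that of $e$, each remaining covariate copies its parent.
- On the path of $e$, $V^e_{e_t}$ is its parent times a sign of mean $\rho_{e_{t+1}}/\rho_{e_t}\le1$, for $t<K$.
- $2X-1$ is the product of the parents of $X$ times a sign of mean $\alpha_{e_K}$.
- $2(Y-X)$ is the product of the covariate parents of $Y$ times a sign of mean $\rho_{e_1}$.

**The law of an arm.** Let $S_k$ be the product of the variables in $Z_k$. Multiplying out the signs gives

$$2X-1=S_kA_k,\qquad 2(Y-X)=S_kB_k .$$

Here $A_k$ is the product of the noise signs between $X$ and $V_k^e$, and $B_k$ is the product of those between $V_k^e$ and $Y$. These two products use disjoint sets of signs. The vector $Z_k$ is uniform conditionally on all the noise signs, because the parents of $X$ are uniform. So $Z_k,A_k,B_k$ are independent.

The means telescope to $\mathbb EA_k=\alpha_k$ and $\mathbb EB_k=\rho_k$. The law of $(X,Z_k,Y)$ therefore depends only on $v_k$. It has

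$$\pi_k=\frac{1+\alpha_kS_k}2,\qquad\mu_{k,x}=x+\frac{\rho_kS_k}2,\qquad\operatorname{var}(Y\mid X,Z_k)=\frac{1-\rho_k^2}4 .$$

Property 1 follows, and (1) gives $\sigma_k^2=\phi(\rho_k)=v_k$.

**The divergence.** The map from $(X,Z_k,Y)$ to $(Z_k,A_k,B_k)$ is a fixed bijection. For signs of means $y$ and $y'$, the KL divergence is at most the $\chi^2$ divergence $(y-y')^2/(1-y'^2)$.

The parameters corresponding to variances $u$ and $u'$ satisfy $|\alpha-\alpha'|\le|\rho-\rho'|\le|u-u'|$. Also $1-\alpha'^2\ge3/4$ and $1-\rho'^2\ge3u'/4$. Hence

$$\mathrm{KL}(R_u\|R_{u'})\le\tfrac43(1+1/u')(u-u')^2\le3(u-u')^2/u' .$$

**Estimation.** Average $B_k$ over $\lceil320\xi^{-2}\rceil$ samples, clip the average to $[1/2,1]$, and apply $\phi$. By Chebyshev's inequality and $|\phi'|\le4$, the error exceeds $\xi$ with probability at most $0.05$.

**The order.** If $j\prec k$, then on every backdoor path the node of $Z_j$ lies between the node of $Z_k$ and $Y$. So both separations in (2) hold. If $j\not\preceq k$, the vector equal to $1/2$ on $\{a:a\preceq k\}$ and $1$ elsewhere is monotone and has $v_j>v_k$. No sequence of comparisons (2) can then lead from $j$ to $k$. $\square$

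In the lower bounds we may assume that $\mathbb EN$ is finite under every $P_v$, since otherwise there is nothing to prove. We use property 3 in the form

$$u'\ge0.44,\ \ |u-u'|\le3\epsilon\quad\Longrightarrow\quad\mathrm{KL}(R_u\|R_{u'})\le\kappa:=64\epsilon^2 .\tag{6}$$

### B.2 Proofs from Section 4

*Proof of Theorem 2(a).* Let $\ell^*$ be the smallest loss. With probability at least $1-e^{-4}>0.98$, a trial draws an arm that $\epsilon/2$-covers a best arm. The loss $\mathcal L$ of its candidate is therefore at most $\ell^*+0.6\epsilon$ with probability at least $0.95$. A trial uses $O(\lambda n(\epsilon))$ samples.

Let $z$ be the smallest number with $P(\mathcal L\le z)\ge1/4$. Each estimate in step 1 lies in

$$[z-\xi,\ \ell^*+0.6\epsilon+\xi]$$

with probability at least $1-0.25-0.05-0.05=0.65$. By Hoeffding's inequality, $\hat z$ lies in this interval except with probability $\delta/3$.

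Suppose that it does, and that all estimates in step 2 are accurate, which fails with probability at most $\delta/3$. An accepted candidate then has loss at most $\hat z+3\xi\le\ell^*+\epsilon$. Any candidate with $\mathcal L\le z$ is accepted, and the probability that none occurs in $J$ trials is at most $(3/4)^J\le\delta/3$. This proves correctness.

When $\hat z$ lies in the interval, each trial of step 2 is accepted with probability at least $1/8$. The expected number of these trials is thus at most $8+J\delta/3=O(1)$. Each uses $O(n(\epsilon)(\lambda+\log(1/\delta)))$ samples. Adding the $O(\lambda n(\epsilon)\log(1/\delta))$ samples of step 1 gives the bound. $\square$

*Proof of Theorem 2(b).* We extract a feasible solution of (3) from the algorithm.

Let $\underline k$ be a cheapest arm among those $\preceq k$, and set $v^0_k=1/(2c_{\underline k})\in[1/2,1]$. This vector is monotone, and every loss under it is at least $1/2$. For each $k$, define the monotone vector

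$$v^k_j=\begin{cases}\min(v_j^0,\ v_k^0-3\epsilon)&\text{if }j\preceq k,\\ v_j^0&\text{otherwise.}\end{cases}$$

It differs from $v^0$ on the set $E_k=\{j\preceq k:v_j^0>v_k^0-3\epsilon\}$, by at most $3\epsilon$ in each coordinate. Its coordinates are at least $0.44$, so (6) applies.

Under $v^k$, arm $\underline k$ has loss $1/2-3\epsilon c_{\underline k}<1/2-\epsilon$. Arms outside $E_k$ still have loss at least $1/2$. The output $\hat k$ therefore lies in $E_k$ with probability at least $1-\delta$.

Write $P_0$ and $\mathbb E_0$ for probability and expectation under $v^0$. If $P_0(\hat k\in E_k)\le2/3$, then (5) and (6) give

$$\kappa\sum_{j\in E_k}\mathbb E_0N_j\ \ge\ \tfrac13\ln\tfrac1\delta-\ln2\ \ge\ \tfrac1{12}\ln\tfrac1\delta .$$

Whether or not that condition holds, the weights

$$x_j=\tfrac32P_0(\hat k=j)+\frac{12\kappa\,\mathbb E_0N_j}{\ln(1/\delta)}$$

thus satisfy $\sum_{j\in E_k}x_j\ge1$.

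For $j\in E_k$ we have $1/(2c_{\underline k})-1/(2c_{\underline j})<3\epsilon$, and hence $c_{\underline j}\le c_{\underline k}+6\epsilon\le c_k+6\epsilon$. Since $\underline j\preceq k$, arm $\underline j$ $6\epsilon$-covers $k$. Moving each weight $x_j$ to $\underline j$ therefore gives a feasible solution, and

$$\lambda_c(6\epsilon)\le\frac32+\frac{12\kappa\,\mathbb E_0N}{\ln(1/\delta)} .$$

As $\lambda_c(6\epsilon)\ge2$, we conclude that $\mathbb E_0N\ge\lambda_c(6\epsilon)\ln(1/\delta)/(48\kappa)$. $\square$

*Proof of Corollary 1.* Group the arms by the value of $\lceil2rc_k\rceil$. The minimal arms of a group form an antichain, and every arm of the group is $\epsilon/2$-covered by one of them. Hence $\lambda_c(\epsilon/2)\le d_{2r}\le2d_r$.

For the converse, let $q=\lfloor1/(14\epsilon)\rfloor$, so that $q\ge3$ and $r\le28q$. Let $F$ be a largest union of $q$ antichains, and set $c_k=1-7\epsilon h_F(k)\in[1/2,1]$. By (4), an arm of $F$ is $6\epsilon$-covered only by itself. So $\lambda_c(6\epsilon)\ge d_q\ge\max\{2,d_r/28\}$. Now apply Theorem 2. $\square$

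### B.3 Proofs from Section 5

*Proof of Lemma 2.* We use multiplicative weights as in [1], followed by a quantile step as in [10].

Let $T$ be the smallest multiple of 5 that is at least $10\log_2(b+1)+200\ln(2/\beta)$. Give each cut weight 1, and repeat the following step $T$ times. Pick a weighted median $j$ and make one call to $k_j$. If the estimate exceeds $\theta$, halve the weights of all cuts $\ge j$. Otherwise halve the weights of all cuts $\le j$. Each step multiplies the total weight by at most $3/4$.

The $\xi$-good cuts form an interval. It contains $j^*$, the number of arms in the chain with variance at most $\theta$. If $j$ is not good, then either $j>j^*$ and $\sigma^2_{k_j}>\theta+\xi$, or $j<j^*$ and $\sigma^2_{k_j}<\theta-\xi$. In both cases an accurate call leaves the weight of $j^*$ unchanged.

If $G$ steps pick a good cut and $H$ calls are inaccurate, it follows that

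$$2^{-G-H}\le(b+1)(3/4)^T .$$

By the Azuma–Hoeffding inequality, $H\le T/10$ except with probability $e^{-T/200}\le\beta/2$. On that event, $G\ge0.41T-0.1T-0.1T>T/5$.

Sort the $T$ picked cuts. The good ones occupy consecutive positions, so one of the five cuts in positions $T/5,2T/5,\dots,T$ is good. Estimate the variances of the at most ten arms adjacent to these cuts to within $\xi$, with total failure probability $\beta/2$. Return one of the five cuts that is $2\xi$-good according to the estimates, or any cut if there is none. When the estimates are accurate, such a cut exists, and every such cut is $3\xi$-good. $\square$

*Proof of Lemma 3.* **Correctness.** For one chain, the failure probabilities $2^{-t}$ sum to at most $\beta$. If no search fails, the loop maintains $\sigma^2_{k_{j_-}}\le\theta+3\xi$ and $\sigma^2_{k_{j_++1}}\ge\theta-3\xi$. Monotonicity extends these inequalities to the arms labelled in step 4. A union bound over the chains finishes this part.

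**Number of calls.** At most $2^t$ cuts have $p_j\ge2^{-t}$. By Lemma 2, the iteration with parameter $t$ therefore makes $O(t)$ calls.

Suppose that one such cut $j$ lies in $[j_-,j_+]$ after this iteration. Either $j$ was already the left endpoint, or $k_j$ was in the subchain and was labelled low. In both cases $j_-=j$. The same reasoning gives $j_+=j$, so the loop ends.

Consequently, if the loop continues past $t$, its final cut has weight below $2^{-t}$. All weights are positive, so the loop terminates. Since $t$ doubles, a chain whose final cut is $j$ takes

$$O\big(\log(1/\beta)+\log(1/p_j)\big)$$

calls, whether or not the calls are accurate.

Let $Q''$ be the arms left unlabelled after step 4. Removing the newly labelled low arms is a bijection from the ideals of $Q'$ with cut $j$ to the ideals of $Q''$. Thus $p_j=i(Q'')/i(Q')$. The terms $\log(1/p_j)$ telescope over the chains to $\log i(Q)$. $\square$

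*Proof of Theorem 3(a).* Let $S=\lceil\log_2(2/\epsilon)\rceil$. For $s=0,\dots,S$ we construct a monotone vector $f_s$ whose entries are multiples of $2^{-s}$ in $[0,1]$. If no labelling fails, it will satisfy $|f_s(k)-\sigma_k^2|\le2^{-s}$ for all $k$. Start with $f_0=0$.

Given $f_s$, put $\Delta=2^{-s-1}$ and $\beta_s=\delta2^{s-S}/(16d_r)$. On each level set $Q=\{k:f_s(k)=u\}$, run

$$\mathrm{Label}\big(Q,\ u+(a+\tfrac12)\Delta,\ \Delta/6,\ \beta_s\big)\qquad\text{for }a=-2,-1,0,1 .$$

A low label at $a$ certifies $\sigma_k^2\le u+(a+1)\Delta$, and a high label certifies $\sigma_k^2\ge u+a\Delta$. We also know that $|\sigma_k^2-u|\le2\Delta$. Let $a$ be the smallest index at which $k$ is labelled low, with $a=2$ if there is none. Then $u+a\Delta$ is within $\Delta$ of $\sigma_k^2$.

Clip these estimates to $[0,1]$, and let $f_{s+1}(k)$ be their maximum over the arms $j\preceq k$. This vector is monotone. Its error is still at most $\Delta$, because the true variances are monotone.

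For $s<S$, the level sets of $f_s$ form at most $2^s+1\le4r$ layers. By Lemma 1, their widths sum to at most $4d_r$, and their values of $\log_2i$ sum to at most $4L_r$. The total failure probability is therefore at most $\sum_{s<S}16d_r\beta_s\le\delta$.

Assumption 1 gives $n(2^{-s}/12)\le2^{s-S}\Gamma^6n(\epsilon)$. By Lemma 3, the number of samples is

$$O\Big(n(\epsilon)\sum_{s<S}2^{s-S}\big[L_r+d_r\log(d_r/\delta)+d_r(S-s)\big]\Big)=O\big(n(\epsilon)(L_r+d_r\log(d_r/\delta))\big).$$

Every estimated loss $c_kf_S(k)$ is within $\epsilon/2$ of the true loss. The same then holds for the $m$-th smallest loss, so the $m$ arms with the smallest estimated losses are a correct answer. $\square$

*Proof of Theorem 3(b).* Let $q=\lfloor1/(5\epsilon)\rfloor$ and $\gamma=1/(2q)$. Then $q\ge10$, $r\le6q$ and $2.5\epsilon\le\gamma\le3\epsilon$. By Lemma 1, it suffices to prove separate lower bounds of order $\epsilon^{-2}d_q\log(d_q/\delta)$ and $\epsilon^{-2}L_q$, and to take the harder of the two instances.

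Let $h:[K]\to\{0,\dots,q\}$ be monotone. Call $I\subseteq[K]$ *admissible* if it avoids $h^{-1}(0)$ and meets every layer in an ideal of that layer. Set

$$c_k=\frac1{1+2\gamma h(k)},\qquad v^I_k=\frac12+\gamma h(k)-\gamma\,\mathbb 1\{k\in I\}.$$

For admissible $I$, the vector $v^I$ is monotone, and both $c_k$ and $v_k^I$ lie in $[1/2,1]$. Arms outside $I$ have loss $1/2$, and arms in $I$ have loss at most $1/2-\gamma/2<1/2-\epsilon$. For $m=|I|$, the only correct answer is therefore $I$. The bound (6) applies to every coordinate of any two such vectors.

**The term $d_q\log(d_q/\delta)$.** Take $h=h_F$, where $F$ is a largest union of $q$ antichains. By (4), every subset of $F$ is admissible. Form $m=\lfloor d_q/2\rfloor\ge1$ disjoint pairs in $F$. Let $I$ contain one arm from each pair, chosen uniformly and independently. We may assume that the output also contains one arm from each pair.

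The likelihood of the transcript factorizes over the pairs, so the $m$ choices remain independent under the posterior. Let $\eta_t$ be the posterior probability that the output is wrong on pair $t$. The quantity $1-\prod_t(1-\eta_t)$ has mean at most $\delta$, so it is at most $2\delta$ with probability at least $1/2$. On that event,

$$\sum_t\eta_t\le-\ln(1-2\delta)\le4\delta .$$

Let $\Lambda_t$ be the log-likelihood ratio between the true $I$ and the set with pair $t$ swapped. By (5) and (6), $\sum_t\mathbb E\Lambda_t\le\kappa\,\mathbb EN$. Conditionally on the transcript, $\Lambda_t$ has mean $\Psi(\eta_t)$, where

$$\Psi(\eta)=(1-2\eta)\ln\frac{1-\eta}\eta .$$

This function is nonnegative, convex, and decreasing on $(0,1/2]$. Since $4\delta/m\le1/4$, Jensen's inequality gives

$$\kappa\,\mathbb EN\ \ge\ \frac m2\,\Psi\Big(\frac{4\delta}m\Big)\ \ge\ \frac m4\ln\frac{3m}{16\delta}\ =\ \Omega\Big(d_q\log\frac{d_q}\delta\Big).$$

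The expectation is averaged over $I$, so some $I$ attains the bound.

**The term $L_q$.** If $L_q<12$, the previous bound suffices. Otherwise take $h$ attaining $L_q$, so that there are $2^{L_q}$ admissible sets.

Cut a linear extension into two halves and count the prefixes of each half. This shows that

$$L_q\ge L_2\ge2\log_2(K+1)-2 .$$

Some size $m$ is therefore shared by a family $\mathcal I$ of admissible sets with

$$\log_2|\mathcal I|\ \ge\ L_q-\log_2(K+1)\ \ge\ L_q/2-1 .$$

Draw $I$ uniformly from $\mathcal I$. The mutual information between $I$ and the transcript is at most the average divergence from the transcript law under $v^\emptyset$. By (5) and (6), that is at most $\kappa\,\mathbb EN$. The algorithm recovers $I$ with probability at least $1-\delta$, so Fano's inequality gives

$$\kappa\,\mathbb EN\ \ge\ (1-\delta)\ln|\mathcal I|-\ln2\ \ge\ \frac{\ln2}4L_q .\qquad\square$$

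### B.4 Proofs from Section 6

*Proof of Corollary 2.* Put $g_k=\sum_xP(X=x)\,\mathbb E[Y\mid M_k,X=x]$. The uncentered influence function in [18, Appendix A.3] is the sum of three uncorrelated terms:

$$D_k\big(Y-\mathbb E[Y\mid M_k,X]\big),\qquad\frac{2X-1}{p(X)}\big(g_k-\mathbb E[g_k\mid X]\big),\qquad\mathbb E[D_kY\mid X].$$

Given $X$, the variables $M_k,M_{k+1},Y$ form a Markov chain, and the transition from $M_k$ to $M_{k+1}$ does not depend on $X$. Hence

$$D_{k+1}=\mathbb E[D_k\mid M_{k+1},X],\qquad g_k=\mathbb E[g_{k+1}\mid M_k,X].$$

The first term has variance $a_k$. The law of total variance and Jensen's inequality give

$$a_k\ \ge\ \mathbb E\big[D_k^2\operatorname{var}(Y\mid M_{k+1},X)\big]\ \ge\ a_{k+1}.$$

The second term has nondecreasing variance, because $\operatorname{var}(g_k\mid X)\le\operatorname{var}(g_{k+1}\mid X)$. The third term does not depend on $k$, by the Markov property and the identity for $D_{k+1}$.

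Now apply Theorem 3(a) with accuracy parameter $\epsilon/2$ to each of the two monotone sequences, and add the estimates. For a total order, $d_q\le\min(q,K)$ and $L_q\le q\log_2(K+1)$, which gives the stated bound. $\square$
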